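# Gradient-based probing with a frozen probing matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based probing estimates the local density matrix of a $d$-dimensional metal from $S$ random vectors with error $S^{-(d+2)/2d}$. Holding the vectors fixed makes the forces conservative, but the simulated Hamiltonian then depends on them, and this error law need not apply. We determine what replaces it for bounded, short-range Hamiltonians on large cubic lattices. The rates below hold up to logarithms, at electronic temperatures $T\lesssim S^{-1/d}$ no smaller than a fixed inverse power of $S$. The best worst-case errors per site attainable with fixed vectors are $S^{-(d+3)/2d}$ for the free energy and $S^{-(d+1)/2d}$ for the density matrix. They are reached, at unchanged cost per time step, by assigning a random unitary matrix to each block of sites. No coloring does better than $S^{-2/d}$ and $S^{-1/d}$. In thermal equilibrium with a bounded local density of states, block-unitary probing keeps the rate $S^{-(d+2)/2d}$ while the temperature of the classical variables exceeds $S^{-(d+2)/2d}$. A solvable family of models shows that this threshold is sharp.

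## I. INTRODUCTION

In tight-binding molecular dynamics and in models of itinerant magnetism, classical variables $x$ determine an $N\times N$ single-particle Hamiltonian $H(x)$. With energies measured from the chemical potential, the electronic free energy at temperature $T$ is
$$\Omega=\operatorname{tr}g(H),\qquad g(\epsilon)=-T\ln(1+e^{-\epsilon/T}).\tag{1}$$
The forces on $x$ require the local elements of the density matrix $f(H)=\mathrm d\Omega/\mathrm dH^{T}$, where $f=g'$ is the Fermi function.

Wang, Chern, Batista, and Barros [1] obtain these elements by differentiating the estimate
$$\tilde\Omega=\operatorname{tr}R^\dagger g(H)R,\tag{2}$$
where $R$ is an $N\times S$ probing matrix. Following Ref. [2], they give each site a color $\chi(i)$ and a random phase $\zeta_i$, and set
$$R_{is}=\delta_{\chi(i),s}\,\zeta_i .\tag{3}$$
Their analysis of clean, cold metals involves three scales,
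$$\varepsilon_k=S^{-(d+k)/2d},\qquad k=1,2,3.\tag{4}$$
Direct probing of $f(H)$ has error $\varepsilon_1$, the gradient of Eq. (2) has the smaller error $\varepsilon_2$, and $\tilde\Omega$ has standard deviation $\sqrt N\,\varepsilon_3$.

Reference [1] also points out that the forces are conservative if $R$ is held fixed. Hu *et al.* [3] have recently suggested this route to energy conservation for hierarchical probes, whose $RR^\dagger$ is again that of a coloring. However, the variance calculations [1,3,4] assume that $H$ is independent of $R$, which fails after the first time step. The trajectory has of order $N$ degrees of freedom with which to adapt to the probing error. How accurate is the method when $R$ is frozen, and how should $R$ be chosen?

Two existing approaches apply to adapted Hamiltonians. The deterministic probing bound of Ref. [5] uses the best polynomial approximation of $g$. At $T=0$ it gives an error $S^{-1/d}$ per site for the free energy, and no convergence for the electron number. Reference [6] gives bounds that are uniform over a parameter, but only for uncorrelated vectors, so the rate is at best $S^{-1/2}$.

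We answer the question for bounded, short-range Hamiltonians on large lattices. In this summary $S^{-O(1)}\le T\lesssim S^{-1/d}$ and logarithms are omitted. We construct a single matrix $R$ whose errors per site are $\varepsilon_3$ for the free energy and $\varepsilon_1$ for the density matrix, for *all* such Hamiltonians at once. No $R$ does better. The gain from differentiation is therefore lost in the worst case, but the gain from locality can be kept. For $d\ge2$, every coloring falls short of these rates by a power of $S$.

We then ask when thermal motion finds the bad Hamiltonians. For our $R$, in equilibrium at inverse classical temperature $\beta$ and with a bounded local density of states, the mean density matrix error is at most of order
$$\varepsilon_2+\min(\beta\varepsilon_2^2,\ \varepsilon_1).\tag{5}$$
The second term is attained by models that depend on $S$ but not on the sample of $R$.

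## II. BLOCK-UNITARY PROBING

### A. Setting

Consider a periodic cubic lattice with $N$ sites and one orbital per site. Let $r_{ij}$ be the distance in the maximum norm. Let $\mathcal H$ be the set of Hermitian matrices with $\|H\|\le1$ and $H_{ij}=0$ for $r_{ij}>1$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The positive constants $c,C$ depend only on $d$.

At $T=0$ we take $g(\epsilon)=\min(\epsilon,0)$. Statements about derivatives of $g(H)$ assume $0<T\le1$, and we put $\Lambda=\ln(S/T)$. Products with $g(H)$ are treated as exact, so the separate error from Chebyshev truncation is not included.

The trace errors are
$$\Delta\Omega=\operatorname{tr}g(H)(RR^\dagger-I),\qquad \Delta N_e=\operatorname{tr}f(H)(RR^\dagger-I).$$
Let $g_V=\partial_tg(H+tV)|_{t=0}$. The error of gradient-based probing is the Hermitian matrix $\Delta f$ defined by $\operatorname{tr}V\Delta f=\operatorname{tr}g_V(RR^\dagger-I)$. We measure it by
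$$\mathcal D=\frac1N\sum_{r_{ij}\le1}|\Delta f_{ij}|.\tag{6}$$

The real span of $\mathcal H$ has dimension $K=3^dN$. It has a basis $V_e$ consisting of the matrices $|i\rangle\langle i|$, $|i\rangle\langle j|+\mathrm{h.c.}$, and $\mathrm i|i\rangle\langle j|+\mathrm{h.c.}$ For $s\in\{\pm1\}^K$ put $V_s=\sum_es_eV_e$, so that $\|V_s\|\le C$. With $\Delta_e=\operatorname{tr}V_e\Delta f$, and since $\operatorname{tr}\Delta f=\Delta N_e$,
$$|\Delta N_e|\le N\mathcal D\le\sum_e|\Delta_e|=\max_s\operatorname{tr}V_s\Delta f.\tag{7}$$

### B. Construction

Let $\ell\ge4$, and suppose that $2\ell$ divides the side of the lattice. Divide the lattice into cubic blocks $B$ of $n=\ell^d$ sites. Give each block one of $2^d$ colors $\chi(B)$ according to the parities of its coordinates. With $S=2^dn$, define $R$ in terms of $n\times n$ submatrices by
$$R_{B,a}=\delta_{\chi(B),a}\,U_B,\tag{8}$$
where the $U_B$ are independent Haar-distributed unitary matrices. We call this *block-unitary probing*. Diagonal $U_B$ would give back the periodic coloring of Eq. (3). Block-orthogonal designs were used earlier to reduce the variance of Gaussian process score estimates [7].

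Generating $R$ takes $O(NS^2)$ operations, once. The algorithm of Ref. [1] accepts any $R$, so each force evaluation still costs $O(NMS)$ at Chebyshev order $M$.

Let $\mathcal PA$ retain only the elements of $A$ that join distinct blocks of equal color. Such elements have $r_{ij}>\ell$. Since $\mathcal P$ is a difference of two block-diagonal truncations, $\|\mathcal PA\|\le2\|A\|$. Unitarity gives
$$\operatorname{tr}A(RR^\dagger-I)=\operatorname{tr}R^\dagger(\mathcal PA)R .$$

**Lemma 1.** *If $A=\mathcal PA$ is Hermitian, then $X=\operatorname{tr}R^\dagger AR$ has mean zero and*
$$\ln\mathbb E\,e^{\lambda X}\le 4\lambda^2\|A\|_F^2/n\qquad\text{for }|\lambda|\,\|A\|\le n/4.\tag{9}$$

The proof is in Appendix A. It follows that $\mathbb EX^2\le8\|A\|_F^2/n$. By the Chernoff bound, with probability at least $1-2e^{-t}$,
$$|X|\le4\|A\|_F\sqrt{t/n}+4\|A\|\,t/n .\tag{10}$$

### C. Spatial decay for arbitrary Hamiltonians

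An adapted Hamiltonian need not have a Fermi surface or a regular density of states. Nevertheless, the decay laws of a clean metal persist as mean-square upper bounds, up to a logarithm for $f$. Only the response to a single matrix element involves the broadened local density of states,
$$\rho_i=\sup_{\eta\ge\pi T}\frac1\pi\Big[\frac{\eta}{H^2+\eta^2}\Big]_{ii}.$$

**Lemma 2.** *For all $H,V\in\mathcal H$, and for $V_e$ supported on the sites $i,j$,*
$$\|\mathcal Pg(H)\|\le C/\ell,\qquad\|\mathcal Pg(H)\|_F^2\le CN/\ell^{3},\tag{11}$$
$$\|\mathcal Pg_V\|\le C\Lambda,\qquad\|\mathcal Pg_V\|_F^2\le CN\Lambda^2/\ell,\tag{12}$$
$$\|\mathcal Pg_{V_e}\|_F^2\le C\rho_i\rho_j/\ell^2.\tag{13}$$
*Moreover, for every choice of the unitary matrices $U_B$,*
$$|\Delta\Omega|\le CNS^{-2/d},\qquad\mathcal D\le C\Lambda S^{-1/d}.\tag{14}$$

The proof is in Appendix B. If $H$ is independent of $R$, Lemma 1 and Eq. (13) give
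$$\mathbb E|\Delta f_{ij}|^2\le C\rho_i\rho_j\,\varepsilon_2^2\qquad(r_{ij}\le1).\tag{15}$$
Thus block-unitary probing has the rate of Ref. [1] whenever the $\rho_i$ are bounded, with or without disorder.

## III. WORST-CASE ERROR

### A. Upper bounds

**Theorem 1.** *For block-unitary probing, with probability at least $1-e^{-N}$,*
$$\sup_{T\ge0}\ \sup_{H\in\mathcal H}|\Delta\Omega|\le CN\varepsilon_3\sqrt{\ln S}.\tag{16}$$
*For each $0<T\le1$, with probability at least $1-e^{-N}$,*
$$\sup_{H\in\mathcal H}\mathcal D\le C\Lambda^2\varepsilon_1.\tag{17}$$

*Proof.* As in Ref. [6], we use a net. The set $\mathcal H$ is the unit ball of a $K$-dimensional normed space, so it has a $\delta$-net with at most $(3/\delta)^K$ points. Since $\operatorname{tr}RR^\dagger=N$, every matrix $A$ satisfies $|\operatorname{tr}A(RR^\dagger-I)|\le2N\|A\|$.

First let $T=0$ and $\delta=S^{-4}$. If $\|H-H'\|\le\delta$, then $\|H^2-H'^2\|\le2\delta$. Operator monotonicity of the square root gives $\|g(H)-g(H')\|\le C\sqrt\delta\le C\varepsilon_3$, so it suffices to treat the net. Equations (10) and (11), with $t=CN\ln S$ and a union bound, give
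$$|\Delta\Omega|\le CN\big(\ell^{-(d+3)/2}\sqrt{\ln S}+\ell^{-d-1}\ln S\big).$$
The second term is absorbed by the first when $d\ge2$. For $d=1$, use Eq. (14) instead.

For $T>0$, let $g_0$ denote the zero-temperature function. Then
$$g(\epsilon)=\int[-f'(u)]\,g_0(\epsilon-u)\,\mathrm du,\tag{18}$$
where $-f'$ is a probability density. If $|u|\le1$, then $g_0(H-u)=2g_0((H-u)/2)$ and $(H-u)/2\in\mathcal H$. If $|u|>1$, then $g_0(H-u)$ is affine in $H$ and is annihilated by $\mathcal P$. This proves Eq. (16).

For Eq. (17), take $\delta=T/S$. By Eq. (B2), passing to the net changes each $\operatorname{tr}V_s\Delta f$ by at most $CN/S$. There are at most $e^{CN\Lambda}$ pairs consisting of a net point and a sign vector $s$. Equations (7), (10), and (12) with $t=CN\Lambda$ give $\mathcal D\le C(\Lambda^{3/2}\varepsilon_1+\Lambda^2/S)$, and $1/S\le\varepsilon_1$. ∎

In particular, along any trajectory in $\mathcal H$ that conserves the estimated total energy, the true total energy per site stays within $C\varepsilon_3\sqrt{\ln S}$ of its initial value for all time.

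The same proof applies to uncorrelated phases, $R_{is}=\zeta_{is}/\sqrt S$. In that case $\mathcal P$ deletes only the diagonal, and Lemma 1 holds with $n=S$. Using $\|A\|_F\le\sqrt N\|A\|$ and Eq. (B2), we obtain $|\Delta\Omega|\le CN\sqrt{S^{-1}\ln S}$ and $\mathcal D\le C\Lambda^2S^{-1/2}$ uniformly on $\mathcal H$.

### B. Lower bounds

**Theorem 2.** *Let $0\le T\le cS^{-1/d}$, and let $N$ be sufficiently large in terms of $S$ and $T$.*

*(a) Every $N\times S$ matrix $R$ satisfies*
$$\sup_{\mathcal H}|\Delta\Omega|\ge cN\varepsilon_3,\qquad\sup_{\mathcal H}|\Delta N_e|\ge cN\varepsilon_1.\tag{19}$$

*(b) Every matrix of the form (3), whatever its coloring and phases, satisfies*
$$\sup_{\mathcal H}|\Delta\Omega|\ge cNS^{-2/d},\qquad\sup_{\mathcal H}|\Delta N_e|\ge cNS^{-1/d}.\tag{20}$$

*For $T>0$, the lower bounds on $|\Delta N_e|$ also hold for $N\mathcal D$, by Eq. (7).*

Part (a) is proved in Appendix C. When $RR^\dagger$ has unit diagonal, the bad Hamiltonian is a clean nearest-neighbor metal in which the signs of some orbitals have been reversed. This gauge transformation leaves $\Omega$ unchanged but alters $\tilde\Omega$ extensively. Part (b), proved in Appendix D, joins sites of equal color by thin wires.

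Table I collects the rates. In three dimensions the usual ranking is reversed. The worst-case density matrix error of every coloring is at least of order $S^{-1/3}$, which is worse than that of uncorrelated vectors. Block-unitary probing gives $S^{-2/3}$.

*Table I. Worst-case errors per site, up to logarithms, for $S^{-O(1)}\le T\le cS^{-1/d}$ and large $N$.*

| Probing matrix | Free energy | Density matrix |
|---|---|---|
| Uncorrelated (upper bounds) | $S^{-1/2}$ | $S^{-1/2}$ |
| Best coloring, Eqs. (14), (20) | $S^{-2/d}$ | $S^{-1/d}$ |
| Block-unitary, and best possible, Eqs. (16), (17), (19) | $S^{-(d+3)/2d}$ | $S^{-(d+1)/2d}$ |

## IV. ERROR IN THERMAL EQUILIBRIUM

### A. Upper bound

Let $x\mapsto H(x)\in\mathcal H$ be a model chosen independently of $R$. Let $\pi$ be its exact Gibbs measure at inverse classical temperature $\beta$, which need not equal $1/T$. Classical interactions are arbitrary, and $x$ may include momenta. Frozen probing replaces $\pi$ by
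$$\pi_R=Z_R^{-1}e^{-\beta\Delta\Omega}\,\pi .$$

Draw an initial state from $\pi$, independently of $R$, and apply any Markov kernel that preserves $\pi_R$. Call the resulting distribution $\nu_R$. This covers exact Hamiltonian or Langevin evolution under the frozen forces for any duration, as well as the equilibrium case $\nu_R=\pi_R$. Below, $\mathbb E$ averages over $R$ and $x\sim\nu_R$, KL denotes relative entropy, and $\bar\rho^2=N^{-1}\sum_i\mathbb E\rho_i^2$.

**Theorem 3.** *For block-unitary probing with $0<T\le1$ and $0<\beta\le c/\varepsilon_3$,*
$$\mathcal I\equiv\mathbb E\,\mathrm{KL}(\nu_R\|\pi)\le CN\beta^2\varepsilon_3^2,\tag{21}$$
$$\mathbb E\,\mathcal D\le C\big(\bar\rho\,\varepsilon_2+\Lambda\beta\varepsilon_2^2\big).\tag{22}$$

*Proof.* We use the variational inequality
$$\mathbb E_QW\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^W,\tag{23}$$
following its use to control selection bias in statistics [8].

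A Markov kernel cannot increase relative entropy, so
$$\mathrm{KL}(\nu_R\|\pi_R)\le\mathrm{KL}(\pi\|\pi_R)=\beta\,\pi(\Delta\Omega)+\ln Z_R .$$
Therefore
$$\mathrm{KL}(\nu_R\|\pi)=\mathrm{KL}(\nu_R\|\pi_R)-\beta\,\nu_R(\Delta\Omega)-\ln Z_R\le\beta(\pi-\nu_R)(\Delta\Omega).$$
The term $\pi(\Delta\Omega)$ has mean zero over $R$, whence $\mathcal I\le-\beta\,\mathbb E\Delta\Omega$.

Apply Eq. (23) with $W=-2\beta\Delta\Omega$. Take $Q$ to be the law of $(R,x)$, and let $P$ make $x\sim\pi$ independent of $R$. Equation (9) applies because $\beta\le c/\varepsilon_3\le cS\ell$. Together with Eq. (11), it gives $2\mathcal I\le\mathcal I+CN\beta^2\varepsilon_3^2$. This is Eq. (21).

To bound $\sum_e|\Delta_e|$ we must also select the signs $\sigma_e\in\{\pm1\}$ of the $\Delta_e$. Selecting them exactly would cost entropy of order $N$, so we select them weakly. Put $\gamma=\beta\varepsilon_3\le1$. Given $(R,x)$, draw independent signs $s_e$ with means $\gamma\sigma_e$. Extend $Q$ by these signs and $P$ by uniform signs. Then
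$$\mathrm{KL}(Q\|P)\le\mathcal I+K\gamma^2\le CN\gamma^2 .$$

Let $A_s=\mathcal Pg_{V_s}$ and $u=\bar\rho\,\varepsilon_2+\gamma\Lambda\varepsilon_1$. Equations (12) and (13) give
$$\frac1n\mathbb E_Q\|A_s\|_F^2\le\frac1n\mathbb E\Big[\gamma^2\|A_\sigma\|_F^2+\sum_e\|\mathcal Pg_{V_e}\|_F^2\Big]\le CNu^2.$$
Choose $\lambda=c\gamma/u$. Then $\lambda\le cS/\Lambda$, so $\lambda\|A_s\|\le n/4$. By Eq. (9), the variable
$$W=\lambda\sum_es_e\Delta_e-4\lambda^2\|A_s\|_F^2/n$$
satisfies $\mathbb E_Pe^W\le1$. Equation (23) now yields
$$\lambda\gamma\,\mathbb E\sum_e|\Delta_e|\le CN(\gamma^2+\lambda^2u^2).$$
Hence $\mathbb E\mathcal D\le Cu$. Since $\varepsilon_1\varepsilon_3=\varepsilon_2^2$, this is Eq. (22). ∎

For larger $\beta$, Eq. (17) gives $\mathbb E\mathcal D\le C\Lambda^2\varepsilon_1$, with Eq. (14) covering the exceptional event. This establishes Eq. (5).

### B. Breakdown at low temperature

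The term proportional to $\beta$ describes a real bias.

**Theorem 4.** *Let $\ell\ge C$ and $0<T\le\ell^{-2}$, and suppose that $4\ell$ divides the side of the lattice. There is a model, depending on $\ell$ but not on the block-unitary matrix $R$, with $\rho_i\le C$ for all $i$ and $x$, such that for $\nu_R=\pi_R$ and every $\beta>0$,*
$$\mathbb E\,\mathcal D\ge\frac1N\mathbb E\,\Delta N_e\ge c\min(\beta\varepsilon_2^2,\ \varepsilon_1).\tag{24}$$

The model is solved in Appendix E. At $T=\ell^{-2}$ we have $\Lambda\le C\ln S$, so Eqs. (5) and (24) agree up to logarithms for all $\beta\ge1/\varepsilon_2$. Cooling the classical variables from $\varepsilon_2$ to $\varepsilon_3$ moves the error from the gradient-based rate to the direct-probing rate.

## V. CONCLUSIONS

A frozen probing matrix defines an approximate energy landscape, and a simulation can adapt to its errors. For the lattice Hamiltonians and temperatures of Table I, block-unitary probing minimizes the worst-case error up to logarithms. It requires no change to the differentiation algorithm. In equilibrium with a bounded local density of states, it retains the exponent $(d+2)/2d$ as long as the classical temperature exceeds $\Lambda\varepsilon_2$, which is roughly the nominal force error itself.

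We have not closed the logarithmic gaps, and our uniform density matrix bounds require $T>0$. The lower bounds use the freedom to vary hoppings, so narrower families, such as purely on-site couplings, may admit better rates. We have not tested numerically how large $S$ must be before the improvement over coloring appears.

## APPENDIX A: EXPONENTIAL MOMENTS

We prove Lemma 1 by the standard comparison of unitary and Gaussian matrices [9]. The mean of $X$ vanishes because the $U_B$ are independent and centered.

Let $Z_B$ have independent complex Gaussian entries of variance $1/n$. In the polar decomposition $Z_B=U_B|Z_B|$, the factors are independent, $U_B$ is Haar distributed, and $\mathbb E|Z_B|=\kappa I$. The moments $m_p=n^{-1}\mathbb E\operatorname{tr}|Z_B|^p$ are $m_1=\kappa$, $m_2=1$, and $m_4=2$. Hölder's inequality $m_2^3\le m_1^2m_4$ gives $\kappa^2\ge1/2$.

Stack the $Z_B$ into an $N\times n$ matrix $Z$, and put $Y=\operatorname{tr}Z^\dagger AZ$. Since $A=\mathcal PA$, we have $\mathbb E[Y\mid U]=\kappa^2X$ and $\operatorname{tr}A=0$. Jensen's inequality with $t=\lambda/\kappa^2$ gives
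$$\mathbb Ee^{\lambda X}\le\mathbb Ee^{tY}=\det(I-tA/n)^{-n}\le e^{t^2\|A\|_F^2/n}.$$
The last step uses $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$. Since $|t|\le2|\lambda|$, Eq. (9) follows.

For uncorrelated phases, take polar decompositions entry by entry, with $n=S$ and $\kappa^2=\pi/4$.

## APPENDIX B: DECAY OF THE ENERGY MATRIX AND ITS DERIVATIVES

Here we prove Lemma 2.

### 1. Resolvent representation

Write $g(\epsilon)=\epsilon/2-T\ln[2\cosh(\epsilon/2T)]$. The product formula for $\cosh$ gives
$$g(H)=\frac H2-T\ln2-\int_0^\infty w(\eta)\big[\eta^{-1}-\operatorname{Im}G\big]\,\mathrm d\eta,\qquad g_V=\frac V2-\int_0^\infty w(\eta)\operatorname{Im}(GVG)\,\mathrm d\eta.\tag{B1}$$
Here $G=(H-\mathrm i\eta)^{-1}$, $\operatorname{Im}A=(A-A^\dagger)/2\mathrm i$, and
$$w(\eta)=2T\,\#\{m\ge0:(2m+1)\pi T\le\eta\}.$$
At $T=0$, $w=\eta/\pi$. In all cases $0\le w\le\eta$, and $w=0$ for $\eta<\pi T$.

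Differentiating $\operatorname{Im}G=\eta(H^2+\eta^2)^{-1}$ shows that $\|\operatorname{Im}(GVG)\|\le2\eta^{-3}\|V\|$, in addition to the obvious bound $\eta^{-2}\|V\|$. Also, $GVG$ is Lipschitz in $H$ with constant $2\eta^{-3}\|V\|$. Integration gives
$$\|g_V\|\le C\Lambda\|V\|,\qquad\|g_V(H)-g_V(H')\|\le\|V\|\,\|H-H'\|/T.\tag{B2}$$

### 2. Norm bounds

As in Ref. [10], we derive decay from polynomial approximation. Let $k$ be the largest even integer not exceeding $\ell/2$, and let $T_k$ be the Chebyshev polynomial. Define
$$q(\epsilon)=\frac{T_k(\epsilon)}{T_k(\mathrm i\eta)},\qquad p(\epsilon)=\frac{1-q(\epsilon)}{\epsilon-\mathrm i\eta}.$$
Then $p$ is a polynomial of degree $k-1$. On $[-1,1]$ we have $|q|\le\theta(\eta)\equiv1/\cosh(k\operatorname{arsinh}\eta)$. The substitution $\eta=\sinh y$ gives
$$\int_0^\infty\theta\,\mathrm d\eta\le\frac2{k-1}\le\frac C\ell,\qquad\int_{\pi T}^\infty\frac\theta\eta\,\mathrm d\eta\le\ln\frac1T+2.\tag{B3}$$

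Evaluate $p$ and $q$ at $H$. Then $G-p=qG$ and
$$GVG-pVp=qG\,V\,G+(1-q)G\,V\,qG .\tag{B4}$$
Both $p$ and $pVp$ have range less than $\ell$, so $\mathcal P$ annihilates them. For $V\in\mathcal H$, it follows that
$$\|\mathcal PG\|\le2\theta/\eta,\qquad\|\mathcal P(GVG)\|\le6\theta/\eta^2.\tag{B5}$$

For $V=|i\rangle\langle j|$, both terms in Eq. (B4) have rank at most one. Since $G$ is normal and $\|G|i\rangle\|^2\le\pi\rho_i/\eta$ for $\eta\ge\pi T$,
$$\|\mathcal P(GVG)\|_F\le3\pi\theta\sqrt{\rho_i\rho_j}/\eta .$$
Inserting these bounds into Eq. (B1) and using Eq. (B3) proves Eq. (13) and the operator norm bounds in Eqs. (11) and (12).

### 3. Rank bounds

The remaining estimates use the fact, familiar from nested dissection [11], that a block interacts with its exterior only through its surface. From $(H-\mathrm i\eta)G=I$,
$$G_{BB^c}=-(H_{BB}-\mathrm i\eta)^{-1}H_{BB^c}\,G_{B^cB^c}.$$
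This matrix has rank at most $2d\ell^{d-1}$. The matrix $(GVG)_{BB^c}$ is a limit of difference quotients of such matrices, so its rank is at most $4d\ell^{d-1}$. The same bounds hold for block columns.

Let $Y$ be $\mathcal PG$ or $\mathcal P(GVG)$. By the rank bounds, $Y=\Pi Y\Pi'$ for block-diagonal orthogonal projectors $\Pi,\Pi'$ of rank at most $4dN/\ell$. Unitarity of the $U_B$ gives $\|\Pi R\|_F^2=\operatorname{tr}\Pi$, and likewise for $\Pi'$. Therefore
$$\|Y\|_F^2\le\frac{4dN}\ell\|Y\|^2,\qquad|\operatorname{tr}R^\dagger YR|\le\frac{4dN}\ell\|Y\|.$$
Insert Eq. (B5) and integrate against $w$ as before. The first inequality completes Eqs. (11) and (12). The second, with Eq. (7), gives Eq. (14). ∎

## APPENDIX C: LOWER BOUND FOR ARBITRARY PROBING MATRICES

Let $(\phi,\alpha)$ be either $(f,\frac{d+1}2)$ or $(g,\frac{d+3}2)$. Let $H_\mu\in\mathcal H$ have dispersion $\epsilon_{\mathbf k}-\mu$, where
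$$\epsilon_{\mathbf k}=\frac1{2d}\sum_{a=1}^d(1-\cos k_a),\qquad0<\mu<\frac1{2d}.$$
We show in Sec. C2 that, on the infinite lattice,
$$\int_0^{1/4d}|\phi(H_\mu)_{0\mathbf r}|\,\mathrm d\mu\ge c|\mathbf r|^{-\alpha}\qquad\text{for }\mathbf r\ne0,\quad T\le c/|\mathbf r|.\tag{C1}$$
On a finite lattice these elements are Riemann sums. By dominated convergence, Eq. (C1) holds for any fixed finite set of $\mathbf r$ once $N$ is large.

### 1. Proof of Theorem 2(a)

For real $H$, the error is $\operatorname{tr}\phi(H)E$, where $E+I$ is the entrywise real part of $RR^\dagger$. The matrix $E+I$ has rank at most $2S$.

Cover at least half of the lattice by disjoint cubes $Q$ of side $L=\lceil(4S)^{1/d}\rceil$. Each $E_{QQ}$ has eigenvalue $-1$ with multiplicity at least $L^d/2$. The trace norm of a matrix is at most the sum of the Euclidean norms of its rows. Hence
$$\sum_i|E_{ii}|+\sum_Q\sum_{i\in Q}\Big(\sum_{j\in Q\setminus i}E_{ij}^2\Big)^{1/2}\ge N/4.\tag{C2}$$

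Suppose first that $\sum_i|E_{ii}|\ge N/8$. The errors of the two Hamiltonians $\pm\operatorname{diag}(\operatorname{sgn}E_{ii})$ then differ by at least $|\phi(1)-\phi(-1)|N/8\ge cN$, and we are done. We may therefore assume that the second sum in Eq. (C2) is at least $N/8$.

Conjugate $H_\mu$ by a diagonal matrix of signs $s_i$. The error becomes a constant plus $\sum_{ij}J_{ij}s_is_j$, where $J_{ij}=\phi(H_\mu)_{ij}E_{ij}$ for $i\ne j$ and $J_{ii}=0$.

We choose the signs by the argument behind Littlewood's mixed-norm inequality [12]. Put each site in a set $X$ independently with probability $1/2$, and choose the signs outside $X$ uniformly. On $X$, set $s_i=\pm\operatorname{sgn}\sum_{j\notin X}J_{ij}s_j$, with one overall choice of $\pm$ and with $\operatorname{sgn}0=1$. This choice affects only the terms joining $X$ to its complement. One of the two choices therefore has absolute error at least
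$$2\sum_{i\in X}\Big|\sum_{j\notin X}J_{ij}s_j\Big|.$$
By Jensen's inequality for $X$ and Khintchine's inequality for the signs, the mean of this expression is at least $c\sum_i(\sum_jJ_{ij}^2)^{1/2}$.

Finally, average over $\mu\in(0,1/4d)$. Convexity of the Euclidean norm, Eq. (C1), and the assumed bound on the second sum in Eq. (C2) give at least $cNL^{-\alpha}$. This is Eq. (19). ∎

### 2. Matrix elements of the clean metal

First take $T=0$, and write $r=|\mathbf r|$ for the Euclidean length. For $\mu<1/2d$, the Fermi sea $F$ lies in the region $|k_a|<\pi/2$, where $\epsilon_{\mathbf k}$ has a positive definite Hessian. Its boundary $\Sigma$ is therefore smooth, convex, and symmetric, with positive Gaussian curvature $\mathcal K$.

Let $\mathbf k_*\in\Sigma$ be the point at which the outward normal $\mathbf n$ equals $\hat{\mathbf r}$. For a smooth amplitude $b$, stationary phase [13] gives
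$$\int_\Sigma b\,e^{\mathrm i\mathbf k\cdot\mathbf r}=\Big(\frac{2\pi}r\Big)^{\frac{d-1}2}\sum_\pm\frac{b(\pm\mathbf k_*)}{\sqrt{\mathcal K(\mathbf k_*)}}\,e^{\pm\mathrm i[\mathbf k_*\cdot\mathbf r-\pi(d-1)/4]}+O\big(r^{-\frac{d+1}2}\big).\tag{C3}$$
This holds uniformly in $\hat{\mathbf r}$ and in $\mu$ on compact subsets of $(0,1/2d)$. For $d=1$ it is exact, with $\mathcal K=1$. Repeated integration by parts then shows that the corresponding integrals over $F$ are $O(r^{-(d+1)/2})$.

With $\partial=\hat{\mathbf r}\cdot\nabla$, integration by parts also gives
$$(2\pi)^df(H_\mu)_{0\mathbf r}=\frac1{\mathrm ir}\int_\Sigma(\hat{\mathbf r}\cdot\mathbf n)\,e^{\mathrm i\mathbf k\cdot\mathbf r},$$
$$(2\pi)^dg(H_\mu)_{0\mathbf r}=\frac1{r^2}\Big[\int_\Sigma(\hat{\mathbf r}\cdot\mathbf n)(\partial\epsilon)\,e^{\mathrm i\mathbf k\cdot\mathbf r}-\int_F(\partial^2\epsilon)\,e^{\mathrm i\mathbf k\cdot\mathbf r}\Big].$$
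The surface amplitudes do not vanish at $\pm\mathbf k_*$. Thus
$$\phi(H_\mu)_{0\mathbf r}=r^{-\alpha}\big[a(\mu,\hat{\mathbf r})\cos(\mathbf k_*\cdot\mathbf r-\vartheta)+O(1/r)\big],$$
with $|a|\ge c$ and a constant phase $\vartheta$. Moreover, $\partial_\mu(\mathbf k_*\cdot\mathbf r)=r/|\nabla\epsilon(\mathbf k_*)|$ is comparable to $r$. Integration over $[1/8d,1/4d]$ gives Eq. (C1) for $T=0$ and large $r$.

By Eq. (18) and its derivative, a positive temperature averages these elements over $\mu$ with a density of width $T$ and exponential tails. On $[1/16d,3/8d]$ the zero-temperature elements have Lipschitz constant $Cr^{1-\alpha}$ in $\mu$. Indeed, $\partial_\mu g=-f$, and $\partial_\mu f$ is a surface integral of the form (C3). The thermal correction on $[1/8d,1/4d]$ is therefore at most $CTr^{1-\alpha}+Ce^{-c/T}$. This is an arbitrarily small multiple of $r^{-\alpha}$ when $Tr$ is small.

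Finitely many $\mathbf r$ remain. For small $\mu$, $\cos(\mathbf k\cdot\mathbf r)$ is positive throughout $F$, so the integral in Eq. (C1) is positive at $T=0$. Continuity in $T$ completes the proof of Eq. (C1).

## APPENDIX D: LOWER BOUND FOR COLORINGS

For $d=1$, Theorem 2(b) follows from part (a). Assume $d\ge2$, and choose an even $L$ with $4S\le L^d\le CS$. Pack the lattice with at least $cN/L^d$ disjoint cubes of side $2dL$. We carry out the following construction in each, starting from its corner $Q=\{1,\dots,L\}^d$.

### 1. Routing the wires

Among any three phases, two satisfy $|\operatorname{Re}\zeta_i\zeta_j^*|\ge1/2$. We can thus form disjoint pairs of equal-color sites with this property, leaving at most $2S$ sites of $Q$ unpaired. This gives at least $L^d/4$ pairs.

For one of the first two axes, at least half of the pairs have their two sites in different columns parallel to that axis. Two columns meet at most $2L$ pairs. Greedy selection therefore gives at least $L^{d-1}/16$ pairs whose sites all lie in distinct columns. Run a path from each selected site along its column to layer $L$.

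We use the following routing bound [14]. Any permutation of a path with $L$ vertices can be performed in $L$ rounds of disjoint neighbor swaps. If two graphs require $t_1$ and $t_2$ rounds, their Cartesian product requires at most $2t_1+t_2$. Hence $(2d-3)L$ rounds suffice for the cross section $\{1,\dots,L\}^{d-1}$.

Choose a permutation that sends each pair to one domino of a domino tiling of the cross section. Extend all paths through $(2d-3)L$ further layers, following one round per layer. The paths remain vertex-disjoint, and each step has $r_{ij}=1$. Join the two paths of each pair, either directly or through one site in the next layer, so that the number of sites is odd.

Altogether we obtain at least $cN/L$ disjoint wires whose ends are paired sites. Each has sites $0,\dots,2p$ for some $2\le p\le2dL$.

### 2. The Hamiltonian on a wire

We attach the ends weakly, as in schemes for quantum state transfer [15]. Let $h$ have hopping $1/(4\sqrt p)$ on the two end bonds and $1/4$ on the others. It has a zero mode on the even sites,
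$$\psi_0=1,\qquad\psi_{2j}=(-1)^j/\sqrt p\quad(0<j<p),\qquad\psi_{2p}=(-1)^p .$$
Since $\|\psi\|^2<3$, the projector $\Pi$ onto $\psi$ has $|\Pi_{0,2p}|>1/3$.

For a vector $y$ on the odd sites, with $y_{2j-1}=(-1)^jv_j$,
$$16\|hy\|^2=\frac{v_1^2+v_p^2}p+\sum_{j<p}(v_{j+1}-v_j)^2\ge\frac{\|v\|^2}{2p^2}.$$
The inequality follows by summing $v_j^2\le2v_1^2+2p\sum_m(v_{m+1}-v_m)^2$ over $j$. Because $h$ is bipartite, its other $2p$ eigenvalues have modulus at least $1/(6p)\ge2\delta$, where $\delta=1/(24dL)$.

At $T=0$ it follows that
$$f(h-\delta)-f(h+\delta)=\Pi,\qquad2g(h)-g(h-\delta)-g(h+\delta)=\delta\,\Pi .$$
A positive temperature changes each $f$ term by at most $e^{-\delta/T}$ in norm, and each $g$ term by at most $T\ln2$. So for $T\le c/L$, some shift $u\in\{0,\pm\delta\}$ has $|f(h+u)_{0,2p}|\ge c$, and some shift has $|g(h+u)_{0,2p}|\ge c/L$.

Fix $\phi=f$ or $g$. Place the corresponding $h+u$ on each wire, and set $H=0$ elsewhere. Conjugate by uniform random signs, independent except that the relative sign of the two ends of each wire is fixed to make their contribution to the error positive. All other terms of $\operatorname{tr}\phi(H)(RR^\dagger-I)$ have mean zero. Each wire thus contributes at least $|\phi(h+u)_{0,2p}|$ to the mean error. Summing over the wires proves Eq. (20). ∎

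## APPENDIX E: A SOLVABLE MODEL

Here we prove Theorem 4. Cut the lattice into open chains of $4\ell$ sites along the first axis, aligned with the blocks. Each chain crosses four blocks, and the first and third have the same color. Let $h$ have hopping $1/4$ along each chain, and put $m=4\ell+1$ and $\mu=1/(4m)$.

Call a site *active* if its position $a$ in its chain is odd and at most $\ell$. There are at least $N/8$ active sites. The model is
$$H(x)_{ij}=x_i\,(h-\mu)_{ij}\,x_j ,$$
with $x_i=\pm1$ on the active sites and $x_i=1$ elsewhere. Since $\Omega$ does not depend on $x$, the exact Gibbs measure is uniform.

A chain of $h$ has eigenvalues $\frac12\cos(\pi k/m)$ and eigenvectors $\sqrt{2/m}\sin(\pi ka/m)$, for $1\le k\le4\ell$. After the shift by $\mu$, the $k$th closest eigenvalue to zero has modulus at least $ck/m$. Therefore
$$\rho_i\le\sup_{\eta>0}\frac Cm\sum_{k\ge1}\frac\eta{(ck/m)^2+\eta^2}\le C.$$

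For active $i$, let $F_i,\Gamma_i\in\mathbb R^n$ be row $i$ of $f(h-\mu)$ and of $g(h-\mu)$, restricted to the third block along its chain. At $T=0$, we have $f(h-\mu)=f(h)$ and $g(h-\mu)=g(h)-\mu f(h)$. The odd function $f(h)-1/2$ joins only positions of opposite parity. The even function $g(h)-h/2$ joins only positions of equal parity. Hence $F_i\cdot\Gamma_i=-\mu\|F_i\|^2$.

Summing over the occupied eigenvectors gives, for $a<b$,
$$f(h)_{ab}=-\frac1{2m}\left[\frac{\sin\frac{\pi(b-a)}2}{\sin\frac{\pi(b-a)}{2m}}-\frac{\sin\frac{\pi(b+a)}2}{\sin\frac{\pi(b+a)}{2m}}\right].$$
For odd $a$ and even $b$ the two terms add, and $|f(h)_{ab}|\ge1/m$. Thus $\|F_i\|^2\ge c/\ell$, and
$$-F_i\cdot\Gamma_i\ge c/\ell^2 .\tag{E1}$$
A temperature $T\le\ell^{-2}$ changes both matrices by $O(e^{-c\ell})$ in norm, so Eq. (E1) persists for large $\ell$. By Eq. (11), $\sum_i\|\Gamma_i\|^2\le CN/\ell^3$. At least $N/16$ active sites therefore have $\|\Gamma_i\|^2\le C/\ell^3$.

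No term of the probing error couples two active sites. Up to terms independent of $x$, which have mean zero over $R$,
$$\Delta\Omega=\sum_{i\text{ active}}x_iu_i,\qquad\Delta N_e=\sum_{i\text{ active}}x_iv_i .$$
Here $u_i=2\operatorname{Re}(\Gamma_i\cdot\xi_i)$ and $v_i=2\operatorname{Re}(F_i\cdot\xi_i)$, where $\xi_i$ is column $i$ of $RR^\dagger$ restricted to the third block. Under $\pi_R$, the mean of $x_i$ is $-\tanh\beta u_i$.

The vector $\xi_i$ is uniform on the unit sphere of $\mathbb C^n$. Consequently,
$$\mathbb E[v_i\mid u_i]=\frac{F_i\cdot\Gamma_i}{\|\Gamma_i\|^2}\,u_i,\qquad\mathbb Eu_i^2=\frac{2\|\Gamma_i\|^2}n,\qquad\mathbb Eu_i^4\le3(\mathbb Eu_i^2)^2 .$$
We obtain the exact formula
$$\mathbb E\,\Delta N_e=\frac2n\sum_{i\text{ active}}(-F_i\cdot\Gamma_i)\,\frac{\mathbb E[u_i\tanh\beta u_i]}{\mathbb Eu_i^2}.$$
Every term is positive by Eq. (E1). By the Paley–Zygmund inequality, $u_i^2\ge\frac12\mathbb Eu_i^2$ with probability at least $1/12$. The last ratio is thus at least $c\min[\beta,(\mathbb Eu_i^2)^{-1/2}]$. On at least $N/16$ active sites, $\mathbb Eu_i^2\le C\varepsilon_3^2$. Hence
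$$\mathbb E\,\Delta N_e\ge cN\ell^{-d-2}\min(\beta,1/\varepsilon_3)\ge cN\min(\beta\varepsilon_2^2,\varepsilon_1),$$
and Eq. (24) follows from Eq. (7). ∎
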